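# Approximation Thresholds for a Class-Constrained Knapsack Problem with Few Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the knapsack problem in which the chosen items are grouped into single-class compartments, each of size between $d_{\min}$ and $d_{\max}$. Xavier and Miyazawa gave an FPTAS when each class has a constant number $k$ of different item sizes, and showed that the general problem cannot be approximated. We describe what happens when $k$ grows with the number $n$ of items, which are listed one by one.

Assuming the Exponential Time Hypothesis (ETH), for $\sqrt{\log n}\le k\le\log n/\log\log n$ the best ratio achievable in polynomial time is $k/\sqrt{\log n}$, up to factors polynomial in $\log\log n$. Under the same assumption, an FPTAS exists up to $k=\Theta(\log\log n)$, a PTAS up to $k=(\log n)^{1/2\pm o(1)}$, and a finite ratio up to $k=(\log n)^{1\pm o(1)}$. The algorithms apply to every instance. The lower bounds hold with one class, unit values, no walls and $d_{\min}=d_{\max}$.

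**Key Words:** Approximation schemes, knapsack problem, class-constrained, inapproximability.

## 1 Introduction

We study the problem G-KNAPSACK of Xavier and Miyazawa [22]. There are $n$ items, each with a value, a size and a class. A *compartment* is a nonempty set of items of one class whose total size lies in $[d_{\min},d_{\max}]$. It occupies the size of its items plus a wall of size $d$. The goal is to choose disjoint compartments of maximum total value that occupy at most $K$.

The problem models the cutting of steel rolls in two phases. The compartments are the intermediate rolls, whose width is limited from both sides by the machines. The number of different widths is then a natural parameter, and we let $k$ denote the largest number of different item sizes in a class. The problem has an FPTAS for constant $k$ and a PTAS for $d_{\min}=0$, but in general it has no finite ratio unless P = NP [22]. We ask how far the restriction to constant $k$ can be relaxed.

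An algorithm has *ratio* $r$ if it always finds a solution of value at least $\mathrm{OPT}/r$. A PTAS finds value at least $(1-\epsilon)\mathrm{OPT}$ in polynomial time for each fixed $\epsilon>0$, and an FPTAS is also polynomial in $1/\epsilon$. Logarithms are in base 2. We use ETH in the form that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [11].

**Results:** Table 1 summarizes the results. There, $c$, $C$ and $a$ are positive absolute constants, and $k$ is any efficiently computable function of $n$ in the stated range.

| Sizes per class | Achievable in polynomial time | Impossible under ETH |
|---|---|---|
| $k\le c\log\log n$ | FPTAS | |
| $C\log\log n\le k\le\sqrt{\log n/\log\log n}$ | PTAS | FPTAS |
| $\sqrt{\log n}\,(\log\log n)^a\le k\le \frac{\log n}{\log\log n}$ | ratio $O\Big(\frac{k\sqrt{\log\log n}}{\sqrt{\log n}}\Big)$ | ratio $\frac{k}{\sqrt{\log n}\,(\log\log n)^a}$ |
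| $k=\omega(\log n)$ | | any finite ratio |

Table 1: Approximability as a function of $k$.

The main result is the third row. It comes from a trade-off between time and ratio: ratio $O(r)$ can be achieved in time
$$2^{O((k+k^2/r^2)\log 2k)}\cdot \mathrm{poly}(|I|),$$
where $|I|$ is the length of the input. For $r=k^\gamma$, with $0\le\gamma<1/2$ a fixed rational, ETH implies that this exponent is optimal up to a polylogarithmic factor. In particular, a constant ratio needs an exponent nearly quadratic in $k$, although a single compartment can be found in time $k^{O(k)}\mathrm{poly}(|I|)$.

**Related Work:** The FPTAS of [22] enumerates all vectors of item counts of a class, so the degree of its running time grows with $k$. Krumke and Thielen [17] and Levin [18] prove inapproximability for related problems with a minimum or exact filling, without bounding the number of sizes. We know of no earlier bounds for G-KNAPSACK that relate the ratio to a growing $k$.

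The closest work concerns exact bin packing with $k$ sizes and multiplicities written in binary. Goemans and Rothvoss [8] solve it in time $|I|^{2^{O(k)}}$. Koana and Kumabe [16] show that it is fixed-parameter tractable, and Jansen, Ohnesorge and Schumacher [14] obtain time $2^{2^{O(k)}}\mathrm{poly}(|I|)$. Our FPTAS is a direct application of [8].

Jansen, Ohnesorge and Pirotton [12] rule out time $|I|^{2^{o(k)}}$ under ETH. Their instances have at least exponentially many items in the size of the formula, so they give no bound when items are listed one by one. They also give no constant gap. Our lower bound for the FPTAS adapts their gadgets so as to use subexponentially many items. All our reductions with few sizes aggregate equations into one, as in [12, 13].

The main lower bound also uses routing to compress a constraint problem, as in [19, 5, 1], and dispersers to amplify a gap, as in [23]. Chalermsook, Laekhanukit and Nanongkai [3] use subexponential reductions to prove trade-offs between time and ratio for other problems. The rounding in Section 5 is the method of Chekuri, Quanrud and Torres [4] for columns of small $\ell_1$-norm.

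**Organization:** Section 2 reduces the problem to a single class. Sections 3, 4 and 5 give the FPTAS, the PTAS and the algorithm with ratio $O(r)$. Section 6 proves the lower bounds and can be read independently.

## 2 Generic Algorithm

Item sizes are positive integers and all other data are non-negative integers, written in binary. The notation $O^*$ hides a factor polynomial in $|I|$ and, for approximation schemes, in $1/\epsilon$. We use the fact that an integer program with $p$ variables can be solved in $p^{O(p)}$ times polynomial time [15]. We also use the inequality
$$(\log X)^j\le j!\,X^2\qquad (X\ge1), \tag{1}$$
which follows from $x^j/j!\le e^x$.

A *packing* $Q$ is a family of disjoint compartments. It has value $v(Q)$ and size $s(Q)$, walls included. Following [22], we treat each class separately.

PROBLEM SMALL($\alpha$): Given items of one class, with total value at most $V$, compute a list of packings with the following property. For every packing $O$ of these items, the list contains a packing $Q$ with $s(Q)\le s(O)$ and $v(Q)\ge\alpha\, v(O)$.

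Every list is understood to contain the empty packing.

**Lemma 2.1** *If* SMALL($\alpha$) *can be solved in time $\tau$ for $V=\lceil n^2/\epsilon\rceil$, then a solution of* G-KNAPSACK *of value at least $(1-\epsilon)\alpha\,\mathrm{OPT}$ can be found in time $O^*(\tau)$.*

*Proof.* Try each item $e$ of positive value as the most valuable item of an optimum solution. Delete the items of greater value. As in [10], replace each remaining value $v_i$ by $\lfloor nv_i/(\epsilon v_e)\rfloor$. For the correct $e$, this loses at most $\epsilon v_e\le\epsilon\,\mathrm{OPT}$ in the original units.

Compute a list for each class. By dynamic programming over the classes and the total rounded value, choose one packing from each list so that the total size is at most $K$ and the total rounded value is maximum. One candidate is obtained by replacing the part of the optimum in each class by the corresponding member of its list. Return the best solution over all $e$. □

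Now fix a class with $n_i$ items of size $s_i$, for $i=1,\dots,k$. A *configuration* is a nonzero integer vector $x$ with $0\le x_i\le n_i$ and $d_{\min}\le s\cdot x\le d_{\max}$. Let $f_i(j)$ be the total value of the $j$ most valuable items of size $s_i$.

A multiset of $h$ configurations whose sum $q$ satisfies $q_i\le n_i$ defines a packing of size $s\cdot q+hd$ and value $\sum_i f_i(q_i)$. It suffices to consider packings of this form. Each $f_i$ is concave, so the condition $g_i\le f_i(q_i)$ can be written with $n_i$ linear inequalities. Concavity also gives
$$f_i(j)\ge j\,f_i(u)/u\qquad(0\le j\le u\le n_i,\ u>0). \tag{2}$$

**Lemma 2.2** *Let $w\le V$ and $\mu_1,\dots,\mu_h\le n$ be positive integers. Consider the packings of value at least $w$ that consist of $\mu_j$ copies of some configuration $z^j$, for $j=1,\dots,h$. A smallest one, if any exists, can be found in time $O^*((2kh)^{O(kh)})$.*

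*Proof.* Solve the integer program whose variables are $g_1,\dots,g_k$ and the entries of the configurations $z^j$. With $q=\sum_j\mu_jz^j$, it minimizes $s\cdot q$ subject to $q_i\le n_i$, $g_i\le f_i(q_i)$ and $\sum_i g_i\ge w$. □

## 3 The FPTAS

We use two known results.

- Given a rational vector in dimension $p$ and an integer $N\ge2$, one can compute in polynomial time an integer vector with $p^{O(1)}\log N$ bits such that the two vectors have inner products of the same sign with every integer vector of $\ell_1$-norm less than $N$ [7].
- Let $P,P'\subseteq\mathbb R^p$ be rational polyhedra, with $P$ bounded, and let $|P|,|P'|$ be their encoding lengths. In time $|P|^{2^{O(p)}}|P'|^{O(1)}$ one can find a non-negative integer combination of integer points of $P$ that lies in $P'$, or decide that there is none [8].

**Theorem 3.1** *A solution of value at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $O^*(2^{2^{O(k)}})$. Hence, for some constant $c>0$, there is an FPTAS when $k\le c\log\log n$.*

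*Proof.* Apply the first result to $(s_1,\dots,s_k,d_{\min},d_{\max})$ with $N=n+2$. The configurations are then the integer points of a polytope $P_0$ of encoding length $k^{O(1)}\log 2n$. For $1\le w\le V$ and a bound $K'$, let
$$P=P_0\times\{1\}\times[0,V]^k,$$
$$P'=\Big\{(q,h,g):\ q_i\le n_i,\ \ g_i\le f_i(q_i),\ \ \sum_i g_i\ge w,\ \ s\cdot q+hd\le K'\Big\}.$$
A combination as in the second result exists exactly when there is a packing of value at least $w$ and size at most $K'$. Binary search on $K'$, for each $w$, solves SMALL(1). By (1), $|P|^{2^{O(k)}}\le 2^{2^{O(k)}}(nV)^{O(1)}$. Now apply Lemma 2.1. □

## 4 The PTAS

If a loss of $\epsilon$ is allowed, few different configurations are needed. Let $0<\epsilon<1$ and $t=\lceil (k+1)/\epsilon\rceil$. Let $G$ be the set of integers in $[1,n]$ of the form $\lfloor(1+\epsilon)^j\rfloor$.

**Lemma 4.1** *For every packing $O$ of one class there is a packing $Q$ with $s(Q)\le s(O)$ and $v(Q)\ge(1-2\epsilon)v(O)$ that consists of at most $t$ configurations used once and at most $k+1$ configurations with multiplicities in $G$.*

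*Proof.* Let $O$ have configurations $x^1,\dots,x^m$ with sum $q$. We may assume $m>t$. Put $p_i=f_i(q_i)/q_i$, or $p_i=0$ if $q_i=0$. Then $p\cdot q=v(O)$. Order the configurations by non-increasing $p\cdot x^j$, so that $p\cdot x^j\le v(O)/t$ for $j>t$.

By Carathéodory's theorem for cones,
$$\sum_{j>t}(x^j,1)=\sum_{l=1}^{k+1}\lambda_l\,(z^l,1),$$
where $\lambda_l\ge0$ and each $z^l$ is one of $x^{t+1},\dots,x^m$. Round each $\lambda_l\le n$ down to a number $\mu_l\in G\cup\{0\}$ with $\mu_l\ge(1-\epsilon)\lambda_l-1$.

Let $Q$ consist of $x^1,\dots,x^t$ and $\mu_l$ copies of each $z^l$. It has at most $m$ compartments and its sum $q'$ satisfies $q'\le q$, so $s(Q)\le s(O)$. By (2),
$$v(Q)\ge p\cdot q'\ge(1-\epsilon)v(O)-(k+1)v(O)/t\ge(1-2\epsilon)v(O).\qquad\square$$

**Theorem 4.2** *A solution of value at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $O^*(2^{O((k^2/\epsilon)\log(2k/\epsilon))})$. Hence there is a PTAS when $k=O(\sqrt{\log n/\log\log n})$.*

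*Proof.* Apply Lemma 2.2, with $h=O(k/\epsilon)$, to every $w\le V$ and every list of multiplicities allowed by Lemma 4.1. This solves SMALL($1-2\epsilon$). There are at most $(t+1)(|G|+1)^{k+1}$ lists of multiplicities. Since $|G|=O(\epsilon^{-1}\log 2n)$, this number is $(2k/\epsilon)^{O(k)}n^{O(1)}$ by (1). Apply Lemma 2.1 and rescale $\epsilon$. □

## 5 Larger Ratios

Fix an integer $r\ge1$ and let $t=\lceil k/r^2\rceil$. The idea is that only about $k/r$ compartments of a packing can compete heavily with the others for items. If these are valuable, we keep $t$ of them, found by integer programming. Otherwise we round a linear program over the remaining ones.

### 5.1 Rounding

The next lemma follows the method of [4]. We include a proof.

**Lemma 5.1** *Let $\Lambda\ge1$. Suppose each element $x$ of a finite set has a profit $\pi(x)\ge0$ and loads $a_0(x),\dots,a_k(x)\in[0,1]$ whose sum is at most $\Lambda$. Let $y\ge0$ satisfy $\sum_x y_xa_i(x)\le5$ for each row $i$. Then some multiset of elements of the support of $y$ has load less than 2 in each row and profit at least $\sum_xy_x\pi(x)/(80\Lambda)$.*

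*Proof.* Let $\rho=1/(40\Lambda)$. Make $\lceil y_x\rceil$ copies of each $x$ in the support, and draw each copy independently with probability $\rho y_x/\lceil y_x\rceil$.

Consider a copy and a row in which it has load $a>0$. Let $Y$ be the total load in this row of the *other* drawn copies whose load there is at most $a$. Then $\mathbb E\,Y\le5\rho\le1/2$ and $\mathrm{Var}\,Y\le5\rho a$. Chebyshev's inequality gives $\Pr[Y\ge1]\le20\rho a$.

Discard the copy if $Y\ge1$ in some such row. This event has probability at most $20\rho\Lambda=1/2$ and is independent of whether the copy is drawn. So the surviving copies have expected profit at least $(\rho/2)\sum_xy_x\pi(x)$. In each row, a survivor of largest load contributes at most 1, and the other survivors together contribute less than 1. □

### 5.2 Solving problem SMALL

A *guess* consists of the following numbers.

- For $i=1,\dots,k$, a number $u_i\le n_i$ that is zero, a power of two, or $n_i$.
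- For $i=1,\dots,k$, a number $\theta_i\le u_i$ that is zero or a power of two.
- A power of two $\theta_0\le\sum_i n_i(s_i+d)$.

Given a guess, put $p_i=f_i(u_i)/u_i$, or $p_i=0$ if $u_i=0$. Define the loads of a configuration by
$$a_0(x)=\frac{2(s\cdot x+d)}{\theta_0},\qquad a_i(x)=\begin{cases}0&\text{if }x_i=0,\\ 2x_i/\theta_i&\text{if }0<x_i\le\theta_i/2,\\ 1&\text{if }x_i>\theta_i/2.\end{cases}$$
Let $X$ be the set of configurations $x$ such that $x_i\le u_i-\theta_i$ for all $i\ge1$, $a_0(x)\le1$ and $\sum_{i\ge1}a_i(x)\le5r$. The algorithm is given in Figure 1.

> ALGORITHM $Small_r$
> 1. For each $h\le t$ and $w\le V$, add to the list a smallest packing with $h$ compartments and value at least $w$, if there is one.
> 2. For each guess with $X\neq\emptyset$:
>    - (a) Find a basic optimum $y\ge0$ of the linear program that maximizes $\sum_{x\in X}y_x\,(p\cdot x)$ subject to $\sum_{x\in X}y_xa_i(x)\le5$ for $i=0,\dots,k$.
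>    - (b) Among the multisets of configurations in the support of $y$ that have sum $q\le u$ and size at most $\theta_0$, add to the list one that maximizes $p\cdot q$.

Figure 1: Algorithm for problem SMALL with ratio $O(r)$.

**Lemma 5.2** *Algorithm $Small_r$ solves* SMALL($1/(1920r)$).

*Proof.* Let $O$ be a nonempty packing with configurations $x^1,\dots,x^m$ and sum $q$. Let $\sigma_i=q_i-\max_jx_i^j$, the number of items of size $s_i$ used outside the compartment that uses most of them. Consider this guess:

- $u_i=\min\{n_i,2^{\lceil\log q_i\rceil}\}$, or $0$ if $q_i=0$;
- $\theta_i$ is the largest power of two not exceeding $\sigma_i$, or $0$ if $\sigma_i=0$;
- $\theta_0$ is the largest power of two not exceeding $s(O)$.

Since $q_i\le u_i\le2q_i$, the number $\Pi=p\cdot q$ is at least $v(O)/2$. By (2), every packing with sum $q'\le u$ has value at least $p\cdot q'$.

Every $x^j$ satisfies $x^j_i\le q_i-\sigma_i\le u_i-\theta_i$. The load of $O$ in row $i\ge1$ is at most 1 if $\sigma_i=0$, and at most $1+2\sigma_i/\theta_i\le5$ otherwise. Its load in row 0 is less than 4. Hence at most $k/r+3\le4rt$ of the $x^j$ lie outside $X$. There are two cases.

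1) The $x^j$ outside $X$ contribute at least $\Pi/2$ to $p\cdot q$. Then some group of at most $t$ of them contributes at least $\Pi/(8r)$. Step 1 finds a packing with at least this value and with size at most $s(O)$.

2) The $x^j$ in $X$ contribute at least $\Pi/2$. They form a feasible solution of the linear program. Lemma 5.1, with $\Lambda=6r$, gives a multiset in the support of $y$ with profit at least $\Pi/(960r)$ and all loads less than 2.

Row 0 shows that this multiset has size less than $\theta_0\le s(O)$. In row $i\ge1$, at most one of its members has $x_i>\theta_i/2$, and that member uses at most $u_i-\theta_i$ items of size $s_i$. The other members together use at most $\theta_i$. So the multiset is a candidate in step 2(b), and the packing added there has value at least $v(O)/(1920r)$. □

**Theorem 5.3** *For every integer $r\ge1$,* G-KNAPSACK *can be approximated with ratio $O(r)$ in time $O^*(2^{O((k+k^2/r^2)\log2k)})$. Hence, when $k=O(\log n/\log\log n)$, ratio $O(1+k\sqrt{\log\log n/\log n})$ is achievable in polynomial time.*

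*Proof.* Use Lemmas 5.2 and 2.1 with $\epsilon=1/2$. Step 1 meets the time bound by Lemma 2.2, because $kt\le k+k^2/r^2$. By (1), there are $O^*((2k)^{O(k)})$ guesses.

To separate over the dual of the linear program, we maximize over $x\in X$ a linear function of $x$ and its loads. Try each of the $2^k$ possibilities for the set $\{i:x_i>\theta_i/2\}$. For each of them the loads are affine in $x$, so the task is an integer program with $k$ variables. The ellipsoid method [9] then finds a basic optimum with polynomially many separation calls. Its support has at most $k+1$ elements, so step 2(b) is an integer program with at most $k+1$ variables.

For the last statement, take $r=\lceil k\sqrt{\log\log n/\log n}\,\rceil$. □

## 6 Inapproximability of the G-KNAPSACK Problem

Call an instance *plain* if it has one class, all values are 1, $d=0$ and $d_{\min}=d_{\max}$. All our lower bounds hold for plain instances.

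### 6.1 From equations to compartments

A *system* has integer variables $x_i\in[0,u_i]$ and constraints of two forms:
$$F(x)=0\qquad\text{and}\qquad x_i=c\ \Rightarrow\ F(x)=0.$$
Here $F$ is affine with integer coefficients. In the second form, $x_i$ is a binary variable and $c\in\{0,1\}$.

The system comes with a target $m\ge1$ and, for each variable, an integer *supply* between $0$ and $mu_i$. The supply is $mu_i$ unless stated otherwise. Solutions of the system, not necessarily distinct, are *compatible* if their sum does not exceed the supply of any variable.

**Lemma 6.1** *Suppose a system has at most $\kappa$ variables and constraints in total, and its coefficients and bounds $u_i$ are at most $2^b$ in absolute value. Let $h$ be the largest number, up to $m$, of compatible solutions. There is a bound $n_0=m(\kappa2^b)^{O(1)}$ such that, for any $n\ge n_0$, we can construct in time $n^{O(1)}$ a positive integer $T$ and a plain instance with $n$ items, $O(\kappa)$ sizes and $\mathrm{OPT}=hT$.*

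*Proof.* The number $H=(\kappa+1)4^b$ bounds every $|F(x)|$. The constraint $x_i=1\Rightarrow F(x)=0$ is equivalent to
$$-H(1-x_i)\le F(x)\le H(1-x_i),$$
and the case $c=0$ is symmetric. Add a slack variable to each of these inequalities and to each bound $x_i\le u_i$. The solutions of the system now correspond to the non-negative integer solutions of $Az=\beta$, where $A$ has $O(\kappa)$ rows and columns. Number the rows $0,\dots,g-1$.

Choose $T=\Theta(\kappa H)$ large enough to bound the absolute values of all entries of $A$ and $\beta$, and to bound $\sum_iz_i$ for every solution. Add one more variable $z_0$, with a zero column. Put $R=5T^2$ and
$$s_i=R^g+\sum_{j<g}R^jA_{ji},\qquad B=TR^g+\sum_{j<g}R^j\beta_j.$$

We claim that a non-negative integer vector $z$ satisfies $s\cdot z=B$ if and only if $Az=\beta$ and $\sum_iz_i=T$. One direction is immediate. For the other, $s_i\ge R^g/2$ and $B\le(T+\frac12)R^g$ give $\sum_iz_i\le3T$. So every entry of $Az-\beta$ has absolute value at most $4T^2<R$. We also have
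$$0=\sum_{j<g}R^j(Az-\beta)_j+R^g\Big(\sum_iz_i-T\Big).$$
Reducing modulo $R,R^2,\dots,R^g$ in turn shows that every term is zero. This proves the claim.

For each variable $x_i$ of the system, create as many items of size $s_i$ as its supply. For each other column $i$, create $mT$ items of size $s_i$. Add further items of column 0 until there are $n$ items. Set $d_{\min}=d_{\max}=B$ and $K=mB$.

Counting the items of a compartment by column gives a solution of the system, and every compartment has exactly $T$ items. At most $m$ compartments fit, so the added columns never run out of items. Thus the solutions of the instance correspond to families of at most $m$ compatible solutions. □

### 6.2 The gap reduction

We use two known results.

**Gap formulas.** There are constants $c_0,\eta>0$ and a polynomial time map from 3-CNF formulas with $N_0$ clauses to 3-CNF formulas with $N$ clauses, where $N_0\le N\le N_0\log^{c_0}N_0$ for large $N_0$. In the output, each variable occurs $O(1)$ times. If the input is satisfiable, so is the output. Otherwise, every assignment violates at least $\eta N$ clauses of the output. This is Dinur's quasi-linear PCP [6], followed by the degree reduction of [20]. We call the output a *gap formula*.

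**Routing.** For every permutation $\pi$ of the hypercube $\{0,1\}^L$, there are walks of $2L$ steps from each node $v$ to $\pi(v)$ that occupy distinct nodes at each time. A step changes at most one coordinate. The walks can be found in time $2^{O(L)}$. This is Beneš's theorem [2].

In the reduction below, a compartment stores part of an assignment in its item counts. Two compartments compare their parts by competing for the items of two sizes. Routing keeps the number of comparisons, and hence the number of sizes, small.

**Lemma 6.2** *There is a constant $c_1$ with the following property. Let $\varphi$ be a gap formula with $N$ clauses, $N$ large. Let $1\le r\le N$ be an integer and let $2\le M\le N$ be a power of two. For any $n\ge2^{(N/M)\log^{c_1}N}$, we can construct in time $2^{rM\log^{c_1}N}+n^{O(1)}$ a positive integer $T$ and a plain instance with $n$ items and at most $(r^2M+N/M)\log^{c_1}N$ sizes such that:*

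- *if $\varphi$ is satisfiable, then $\mathrm{OPT}=rMT$;*
- *if $\varphi$ is not satisfiable, then $\mathrm{OPT}<MT$.*

*Proof.* The proof has four steps.

*Step 1: Wires.* Let $M=2^L$. Place the variables of $\varphi$ as evenly as possible on the $M$ nodes of the hypercube, and do the same with the clauses. For each occurrence of a variable in a clause, create a *wire* from the node of the variable to the node of the clause.

The wires form a bipartite multigraph of maximum degree $O(N/M)$. By König's theorem they split into $O(N/M)$ matchings. Extend each matching to a permutation and route it. Every wire now follows a walk, and each node is visited by at most $W$ wires, where $W=\Theta((N/M)\log N)$.

Put $\delta=\eta N/(MW)=\Theta(1/\log N)$. A set of fewer than $\delta M$ nodes is visited by fewer than $\eta N$ wires.

*Step 2: Regions.* Let $m=rM$ and $\ell=\lceil\delta^{-1}\ln4m\rceil=O(\log^2N)$. We choose *regions* $U_1,\dots,U_m$, each a set of at most $\ell$ nodes. Distinct indices $i,j$ are *neighbours* if some node of $U_i$ is equal or adjacent to some node of $U_j$. We require that:

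(a) for any $M$ distinct indices, their regions cover all but fewer than $\delta M$ nodes;

(b) there are at most $r^2M\ell^2(L+1)$ unordered pairs of neighbours.

Suppose each region is formed from $\ell$ independent uniform nodes. Taking a union bound over the indices and the uncovered set, (a) fails with probability at most
$$m^M2^Me^{-\delta\ell M}\le2^{-M}\le1/4.$$
Two given indices are neighbours with probability at most $\ell^2(L+1)/M$. By Markov's inequality, (b) fails with probability at most $1/2$. So suitable regions exist. Exhaustive search finds them in time $M^{\ell m}2^mN^{O(1)}=2^{O(rM\log^3N)}$.

*Step 3: Labels.* A *label* of $j$ gives a bit to each wire that visits $U_j$. We read this bit as a value for the variable of the wire. The label is *valid* if two conditions hold:

- for each variable placed in $U_j$, all its wires have the same bit;
- each clause placed in $U_j$ is satisfied by the bits of its wires.

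Two labels *agree* if they give the same bit to every wire that they share. If $\varphi$ is satisfiable, a satisfying assignment gives valid labels to all $m$ indices, and these labels agree.

Conversely, suppose $M$ distinct indices have valid labels, and the labels of neighbours among them agree. We show that $\varphi$ is satisfiable. Let $U$ be the union of their regions. Consider a wire whose walk stays in $U$. Two of these indices whose regions contain the same node of the walk, or consecutive nodes, are equal or are neighbours. So all their labels that contain this wire give it the same bit.

For each variable placed in $U$, choose one of these regions that contains its node, and give the variable the bit that its wires have there. Set the other variables arbitrarily. Every clause whose wires all stay in $U$ is satisfied. By (a) and Step 1, fewer than $\eta N$ clauses are violated. Since $\varphi$ is a gap formula, it is satisfiable.

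*Step 4: The system.* Let $b=3\ell W=O((N/M)\log^3N)$. All indices share one vector $x\in\{0,1\}^b$ of variables. For index $j$, the first $\ell W$ bits hold a label, in some fixed order of its wires. The remaining bits are auxiliary, two for each clause placed in $U_j$.

Validity is expressed by at most $2\ell W$ equations. For each variable, we equate the bits of consecutive wires in a list of its wires. For each clause, we require the number of true literals to equal 1 plus its two auxiliary bits. Write these equations as $E_l(x)=0$, and put $F_j=\sum_l4^lE_l$. Since $|E_l(x)|\le3$, the function $F_j$ vanishes exactly when all the $E_l$ do. Thus the zeros of $F_j$ encode exactly the valid labels of $j$, and the coefficients of $F_j$ have $O(b)$ bits.

For neighbours $j,i$, order the wires that visit both regions, using the same order for $(j,i)$ and $(i,j)$. Let $\mu_{ji}(x)$ be the number whose binary digits are the bits of these wires, with $x$ read as a label of $j$. This is a linear function with values in $[0,Z]$, where $Z=2^b$.

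Besides $x$, the system has:

- binary variables $\tau_1,\dots,\tau_m$, each with supply 1;
- a variable $y_{ji}\in[0,Z]$, with supply $Z$, for each ordered pair of neighbours.

The constraints are $\sum_j\tau_j=1$ and, for every $j$ and every neighbour $i$ of $j$,
$$\tau_j=1\ \Rightarrow\ F_j(x)=0,\qquad \tau_j=1\ \Rightarrow\ y_{ji}=\mu_{ji}(x),\qquad \tau_j=1\ \Rightarrow\ y_{ij}=Z-\mu_{ji}(x).$$

Each solution selects an index and a valid label for it. Compatible solutions select distinct indices. Suppose two of them select neighbours $j$ and $i$, with vectors $x$ and $x'$. The supply of $y_{ji}$ gives
$$\mu_{ji}(x)+Z-\mu_{ij}(x')\le Z,$$
so $\mu_{ji}(x)\le\mu_{ij}(x')$. The supply of $y_{ij}$ gives the reverse inequality. Hence the two labels agree. By Step 3, there are $M$ compatible solutions only if $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, take agreeing valid labels for all indices, and in each solution set the unconstrained $y$-variables to zero. This gives $m$ compatible solutions.

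By (b), the system has $O(b+r^2M\log^5N)$ variables and constraints. Its numbers have $O(b)$ bits, and $b\ge\log N$. Lemma 6.1, with $n_0=2^{O(b)}$, completes the proof. □

### 6.3 The approximation threshold

In this subsection, $k(n)$ is an integer function computable in time polynomial in $n$.

**Theorem 6.3** *Assume ETH. There is a constant $a$ such that, if $\sqrt{\log n}\,(\log\log n)^a\le k(n)\le\log n$ for all large $n$, then no polynomial time algorithm has ratio*
$$\frac{k(n)}{\sqrt{\log n}\,(\log\log n)^a}$$
*on all plain instances with $n$ items and at most $k(n)$ sizes, for all large $n$.*

*Proof.* Choose $a$ with $2a>2c_1+c_0+1$. Transform a 3-CNF formula with $N_0$ clauses into a gap formula with $N$ clauses, where $N_0$ is large. Set
$$\lambda=\Big\lceil\frac N{\log^{c_0+1}N}\Big\rceil=o(N_0),\qquad n=2^\lambda,\qquad k=k(n),\qquad r=\Big\lceil\frac k{\sqrt\lambda\,\log^a\lambda}\Big\rceil.$$
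Let $M$ be the least power of two that is at least $2N\log^{c_1}N/k$. Since $\sqrt\lambda\le k\le\lambda$, we have $2\le M\le N$ and $r\le N$. Moreover,
$$\frac NM\log^{c_1}N\le\frac k2,\qquad r^2M\log^{c_1}N\le\frac{16\,kN\log^{2c_1}N}{\lambda\log^{2a}\lambda}\le\frac k2.$$

As $k\le\log n$, Lemma 6.2 constructs in time $n^{O(1)}$ a plain instance with $n$ items and at most $k$ sizes. An algorithm with ratio at most $r$ returns value at least $MT$ exactly when the formula is satisfiable. If it runs in polynomial time, we solve 3-SAT in time $2^{O(\lambda)}=2^{o(N_0)}$, contradicting ETH. □

In particular, ETH excludes every constant ratio, and so a PTAS, once $k\ge\sqrt{\log n}\,(\log\log n)^{a+1}$. The theorem also shows that the exponent in Theorem 5.3 is nearly optimal.

**Corollary 6.4** *Assume ETH, and let $A=2a+2$. For every rational $0\le\gamma<1/2$, no algorithm for plain instances has ratio $O(k^\gamma)$ and running time $O^*(2^{k^{2-2\gamma}/\log^A2k})$.*

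*Proof.* Write $\lambda=\log n$, and take $k(n)=\Theta((\lambda\log^A\lambda)^{1/(2-2\gamma)})$. This function lies in the range of Theorem 6.3, and the stated running time is polynomial for it. Also $k^\gamma=k/k^{1-\gamma}=O(k/(\sqrt\lambda\log^{a+1}\lambda))$. For large $n$ the ratio is therefore smaller than the one excluded by Theorem 6.3. □

For larger $k$, it suffices to pad a reduction like that of [22].

**Theorem 6.5** *Assume ETH. If $k(n)=\omega(\log n)$, no polynomial time algorithm has a finite ratio on plain instances with $n$ items and at most $k(n)$ sizes.*

*Proof.* The standard reduction from 3-SAT gives a Subset Sum instance with $N=O(N_0)$ positive numbers and a target $B$. Use these numbers as sizes, with $d_{\min}=d_{\max}=K=B$. Let $n>N$ be the least power of two with $k(n)>N$, so that $n=2^{o(N)}$. Add items of size $B+1$ until there are $n$ items. The optimum is positive exactly when the formula is satisfiable. □

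### 6.4 The limit of the FPTAS

The halving and powering gadgets below come from [12, 13]. We split their long numbers into pieces of $O(N/\log N)$ bits, so that the instance has $2^{o(N)}$ items.

**Theorem 6.6** *Assume ETH. There is a constant $C$ such that plain instances with at most $C\log\log n$ sizes admit no FPTAS.*

*Proof.* Under ETH, one cannot decide in time $2^{o(N)}$ whether an $N$-vertex graph of maximum degree four can be partitioned into triangles [21]. Such a graph has at most $2N$ triangles. We may assume that it has at least one and that $m=N/3$ is an integer.

Let $g=\lceil\log N\rceil$. Split the vertices into $g$ blocks of sizes $N_1,\dots,N_g\le2^e$, where $2^e=\Theta(N/g)$. Number the vertices of block $j$ from $0$ to $N_j-1$. Encode a vertex by the indicator vector of its block and the $e$ bits of its number. A triangle is then a *record* of $\omega=3(g+e)=O(\log N)$ bits.

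List the records, with repetitions, in $g^2$ strings of $2^h$ records each, where $2^h=\Theta(N/g^2)$. Each string is an integer $Z_{ij}$ with $\omega2^h=O(N/\log N)$ bits. We build a system in which each solution selects a triangle.

*Selecting a record.* Take binary variables $\rho_i,\rho'_j$ with $\sum_i\rho_i=\sum_j\rho'_j=1$. For each $j$, impose
$$\rho'_j=1\ \Rightarrow\ y_h=\sum_iZ_{ij}\rho_i.$$
For $l=h,\dots,1$, let $D_l=2^{\omega2^{l-1}}$ and impose $y_l=D_ly'_l+y''_l$, where $0\le y'_l,y''_l<D_l$. A new binary variable chooses whether $y_{l-1}=y'_l$ or $y_{l-1}=y''_l$. Finally, write $y_0$ in binary using $\omega$ binary variables. Their possible values are exactly the records.

*Marking its vertices.* For each of the three vertices, let $o_0,\dots,o_{e-1}$ be the bits of its number $o$. Impose $\pi_0=1$ and
$$o_l=0\ \Rightarrow\ \pi_{l+1}=\pi_l,\qquad o_l=1\ \Rightarrow\ \pi_{l+1}=2^{2^l}\pi_l.$$
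Then $\pi_e=2^o$. For each block, introduce a variable that equals $\pi_e$ if the indicator bit of the block is 1, and equals 0 otherwise. Let $w_j$ be the sum of the three such variables for block $j$. Put $U=3\cdot2^{2^e}$ and impose $\bar w_j=U-w_j$. Give $w_j$ the supply $2^{N_j}-1$, and give $\bar w_j$ the supply $mU-(2^{N_j}-1)$.

Thus $m$ solutions are compatible exactly when their values of $w_j$ add up to $2^{N_j}-1$ for every $j$. A partition into triangles has this property.

Conversely, writing $2^{N_j}-1$ as a sum of powers of two takes at least $N_j$ terms, with equality only for its binary expansion. Indeed, merging equal terms reduces their number and ends at that expansion. The $m$ solutions provide $3m=\sum_jN_j$ terms in all. So equality holds in every block, and each vertex is covered exactly once.

The system has $O(\log N)$ variables and constraints, and all its numbers can be taken to have $O(N/\log N)$ bits. Lemma 6.1 gives a plain instance with $n=2^{\Theta(N/\log N)}$ items and $O(\log N)=O(\log\log n)$ sizes. Its optimum is $mT$ if the partition exists, and at most $(m-1)T$ otherwise. An FPTAS with $\epsilon=1/N$ would distinguish the two cases in time $2^{o(N)}$. □

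## 7 Conclusion

Under ETH, the FPTAS of [22] extends to $\Theta(\log\log n)$ sizes per class and no further. A PTAS survives up to about $\sqrt{\log n}$ sizes. From there the best ratio grows like $k/\sqrt{\log n}$, until approximation becomes impossible at about $\log n$ sizes. The last three statements are tight up to powers of $\log\log n$, and it would be interesting to remove these factors. Our hard instances have $d_{\min}=d_{\max}$, and we make no claim that the lower bounds hold when the two limits are far apart.
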